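# Lower bounds for active-set prediction using path-following methods and controlled perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much controlled perturbations of the primal and dual bounds can speed up active-set prediction for convex Quadratic Programming (QP) problems in $n$ variables. We consider the cut-off predictor and steps that stay in a wide neighbourhood of the perturbed central paths. The primal perturbations must be below an explicit inverse-polynomial size, but all perturbations may be chosen with knowledge of the solution.

For straight steps, each taken with a fixed perturbation, we construct problems on which progress is at best linear unless the perturbation already singles out every degenerate index. Suppose the orderings of the entries of the perturbations come from a list fixed in advance. Then a list of length $(3/2)^n$, up to polynomial factors, is necessary to avoid linear progress and sufficient for finite termination on all strictly feasible problems.

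For polynomial arcs of degree $d$, along which the perturbation may vary, we construct linear programs that need $\Omega(2^{(n-k)/2}/d)$ arcs whenever the perturbations of $k$ prescribed bounds dominate the others. This covers every schedule of small uniform perturbations.

## 1. Introduction

Interior Point Methods (IPMs) approach a solution from inside the feasible set, so the constraints that are active at the solution have to be guessed from the iterates. The simplest guess is the *cut-off* prediction, which declares $x_i\ge 0$ active when $x_i$ is below a threshold $C$.

Cartis and Yan [2] proposed to improve this guess for Linear Programming (LP) problems by relaxing the primal and dual bounds and following the central path of the relaxed problem. Yan [1] carried the idea over to convex QP problems. There a solution need not be strictly complementary, and the optimal partition becomes a tripartition.

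Two kinds of results are proved in [1]. First, a 'perfect' perturbation, computed from the solution, makes the perturbed central path pass through that solution at any desired barrier parameter. Second, every sufficiently small perturbation gives a correct prediction once the barrier parameter is below a problem-dependent multiple of $\psi^2$. Here $\psi$, assumed positive, bounds the positive entries of the solutions from below. The experiments in [1] use uniform perturbations, which shrink during the run. This leaves open how much a perturbation must know about the solution before it can save many iterations.

Two obstructions are known for unperturbed methods. Monteiro and Wright [3] showed that a class of Newton-based IPMs converges at best linearly without strict complementarity; Mizuno [4] and Sturm [5] obtained superlinear convergence with other kinds of steps. Allamigeon, Benchimol, Gaubert and Joswig [6] constructed LP problems whose central paths need exponentially many straight steps. This was extended to self-concordant barriers in [7, 8], with $\Omega(2^{n/2})$ steps for $n$ inequalities in [7], and to Markov decision processes in [9]. These exponential bounds concern the central path of one fixed problem. They fail for unrestricted perturbations, as the perfect ones show.

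The aim of this paper is to prove lower bounds that survive adaptive perturbations. We require the steps to stay in a wide neighbourhood and the primal perturbations to be inverse-polynomially small relative to $\|x^*\|_\infty$. There are two contributions.

- For straight steps with the perturbation fixed during each step, we give QP problems on which a fast step is possible only if the perturbation singles out every degenerate index (Theorem 3). Suppose the orderings of its entries come from a list of length at most $(3/2)^{n-1}/n^2$, with a fresh choice at each iteration. Then some problem needs order $\log(1/\psi)$ iterations, as it does without perturbations (Theorem 4). The base $3/2$ is optimal (Theorem 5).
- For polynomial arcs of degree $d$ with freely varying perturbations, we prove a lower bound of $\Omega(2^{(n-k)/2}/d)$ arcs when $k$ prescribed entries dominate the others (Theorem 8). For $k=2$ this has the order obtained in [7], but it holds for a full-dimensional family of perturbed problems at once.

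As far as we know, these are the first such lower bounds for adaptively chosen perturbations. The list and the dominating entries are fixed before the problem is chosen. We do not rule out methods that derive arbitrary orderings from the data.

**Structure of this paper.** Section 2 defines the methods under study. Section 3 treats straight steps, with the lower bounds in Sections 3.1 and 3.2 and the matching upper bound in Section 3.3. Section 4 treats polynomial arcs.

## 2. Controlled perturbations and path-following runs

Let $H$ be symmetric positive semidefinite and let $A$ have full row rank. We consider solvable problems

$$\min\ \tfrac12x^THx+c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0, \tag{QP}$$

with dual constraints $A^Ty+s-Hx=c$, $s\geq 0$. The tripartition at a solution $(x^*,y^*,s^*)$ is

$$\mathcal B=\{i: x_i^*>0\},\qquad \mathcal N=\{i: s_i^*>0\},\qquad \mathcal T=\{i: x_i^*=s_i^*=0\}.$$

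A *perturbation* is a pair $(\lambda,\phi)\ge0$, which relaxes the bounds to $x\ge-\lambda$ and $s\ge-\phi$. The perturbed primal problem is

$$\min\ \tfrac12x^THx+(c+\phi)^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge-\lambda. \tag{1}$$

The theory in [1] takes $\phi=\lambda$, while its algorithm updates the two vectors separately. We write $p=x+\lambda$ and $q=s+\phi$, and $e$ is the vector of ones.

We say that $x$ *predicts correctly* if $\{i:x_i<C\}=\{i:x_i^*=0\}$ for some $C>0$. Any such threshold exceeds

$$E(x)=\max\{x_i: x_i^*=0\},$$

which is our measure of progress. In all our lower bounds $x^*$ is unique.

**Central points.** Fix $\Gamma\ge1$. A feasible point $x$ of (1) is *$\Gamma$-central*, or simply *central*, for $(\lambda,\phi)$ if every feasible point $\bar x$ of (1) satisfies

$$(Hx+c+\phi)^T(\bar x-x)<0\quad\Longrightarrow\quad \bar x+\lambda\le\Gamma(x+\lambda). \tag{2}$$

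This definition is modelled on the max central path of [10] and the tropical central path of [6, 7]. Standard arguments show that it includes the usual neighbourhoods.

**Proposition 1.**

1. *Every solution of (1) is $1$-central.*
2. *If $Ax=b$, $A^Ty+s-Hx=c$, $(p,q)>0$ and $p_iq_i\ge\gamma\, p^Tq/n$ for all $i$, where $\gamma\in(0,1]$, then $x$ is $(n/\gamma)$-central.*
3. *Let $H=0$, and let $\hat x$ lie on the central path of a $\vartheta$-self-concordant barrier for (1). If $x$ is feasible for (1) and $\hat p/\omega\le p\le\omega\hat p$ with $\omega\geq1$, then $x$ is $(4\vartheta+2)\omega^2$-central.*

*Proof.* In the first case the premise of (2) never holds. In the second, $Hx+c+\phi=A^Ty+q$, so the premise gives $q_i\bar p_i\le q^T\bar p<q^Tp\le(n/\gamma)p_iq_i$.

In the third case, let $x'$ be feasible with objective value at most that of $\hat x$. The barrier has a nonnegative derivative at $\hat x$ towards $x'$. Hence $x'-\hat x$ has local norm at most $4\vartheta+1$ [11, Theorem 2.3.4]. The local unit ball is feasible, so $\hat p-(p'-\hat p)/(4\vartheta+1)\ge0$, that is, $p'\le(4\vartheta+2)\hat p$.

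Now let $(p^\circ,q^\circ)$ be an optimal pair for (1), so that the objective equals $(q^\circ)^Tp$ up to a constant. The premise of (2) gives $(q^\circ)^T\bar p\le\omega(q^\circ)^T\hat p$. We may therefore take $p'=\bar p/\omega+(1-1/\omega)p^\circ$, and obtain $\bar p\le(4\vartheta+2)\omega^2p$. ∎

The second case contains the symmetric neighbourhood in which the prediction theorems of [1] are proved. The code in [1] enforces no neighbourhood, so our results concern the setting of its theory.

**Runs.** A *straight run* is a sequence $x^0,x^1,\dots$ with perturbations $(\lambda^k,\phi^k)$ such that the whole segment $[x^k,x^{k+1}]$ is central for $(\lambda^k,\phi^k)$. As in [1, Algorithm 1], the perturbation is updated between steps. The directions need not be Newton directions, and neither the perturbations nor the barrier parameter need decrease.

A *curved run of degree $d$* is a continuous curve made of polynomial arcs of degree at most $d$. Each of its points comes with a perturbation for which it is central. No continuity of the perturbations is required.

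**Rankings.** Fix $K\ge1$. A *ranking* is a pair of linear orders on the indices, one primal and one dual. A perturbation *follows* the ranking if $\lambda_j\le K\lambda_i$ whenever $i$ precedes $j$ in the primal order, and $\phi_j\le K\phi_i$ whenever $i$ precedes $j$ in the dual order. A *menu* is a nonempty set of rankings. Uniform perturbations follow every ranking, and a single ranking leaves $2n$ real parameters free.

## 3. Straight runs on degenerate quadratic programming problems

### 3.1. Fast steps reveal the degenerate indices

Let $n\ge4$ and $\psi\in(0,1]$. Partition $\{1,\dots,n-1\}$ into nonempty sets $\mathcal B,\mathcal N,\mathcal T$, and put $\alpha=\sum_{i\in\mathcal N}x_i$. Consider

$$\begin{aligned}\min\quad&\alpha+\tfrac12\sum_{j\in\mathcal T}(x_j+2K\alpha)^2\\ \text{s.t.}\quad&x_i+2K\sum_{j\in\mathcal T}x_j=1\ \ (i\in\mathcal B),\qquad x_n=\psi,\qquad x\ge0.\end{aligned} \tag{3}$$

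The primal and dual solutions are unique. We have $x^*_i=1$ on $\mathcal B$, $s_i^*=1$ on $\mathcal N$, and tripartition $(\mathcal B\cup\{n\},\mathcal N,\mathcal T)$. The last variable only serves to force $C\le\psi$, so a correct prediction requires $E(x)<\psi$.

Set $\kappa=1/(16K^2n^2\Gamma)$. We call a perturbation *separating* if

$$\max(\lambda_j,\phi_j)>K\Big(\sum_{i\in\mathcal N}\lambda_i+\sum_{i\in\mathcal B}\phi_i\Big)\qquad\text{for all }j\in\mathcal T. \tag{4}$$

Let $\theta$ be twice the right-hand side of (4), and define

$$\Pi(x)=\sum_{i\in\mathcal N}(1+\phi_i)(x_i+\lambda_i).$$

The next lemma shows that, unless (4) holds, central points lie near a parabola until they reach the scale $\theta$, and cannot go below that scale.

**Lemma 2.** *Let $(\lambda,\phi)$ be non-separating, with $\|\lambda\|_\infty\le\kappa$. Let $x$ be central for it, with $E(x)\le\sigma$ for some $\sigma\in(0,\kappa]$. Then*

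$$\theta\le2\sigma\qquad\text{and}\qquad\Pi(x)\le16\Gamma\sigma^2.$$

*If moreover $E(x)=\sigma\ge2\theta$, then $\Pi(x)\ge\sigma^2/(5\Gamma)$.*

*Proof.* The coordinates in $\mathcal N\cup\mathcal T$ determine the others. After eliminating the others, the inner product in (2) becomes $\sum_{i\in\mathcal N\cup\mathcal T}g_i(\bar x_i-x_i)$, where

$$\begin{aligned}g_i&=1+\phi_i+2K\sum_{l\in\mathcal T}(x_l+2K\alpha)&&(i\in\mathcal N),\\ g_l&=x_l+2K\sum_{i\in\mathcal N}p_i+\phi_l-\theta&&(l\in\mathcal T).\end{aligned}$$

Since $|x_i|\le\kappa$ on $\mathcal N\cup\mathcal T$, the last term of $g_i$ has absolute value at most $6K^2n^2\kappa\le\frac12$. Thus

$$\tfrac12(1+\phi_i)\le g_i\le2(1+\phi_i)\qquad(i\in\mathcal N). \tag{5}$$

Choose $j\in\mathcal T$ with $\lambda_j,\phi_j\le\theta/2$, and let $\rho=\max(\sigma,\lambda_j)\le\kappa$. Define $\bar x$ by $\bar x_{\mathcal N}=-\lambda_{\mathcal N}$ and $\bar x_j=3\Gamma\rho$, keeping the other coordinates in $\mathcal T$. This point is feasible for (1), because $6Kn\Gamma\kappa\le1$.

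We have $\bar p_j\ge3\Gamma\rho>\Gamma p_j$, so the premise of (2) must fail. Put $\Delta=\bar x_j-x_j\in(0,4\Gamma\rho]$. Then (5) gives

$$0\le-\tfrac12\Pi(x)+\big(\sigma+2K\Pi(x)-\tfrac12\theta\big)\Delta.$$

As $2K\Delta\le8K\Gamma\kappa\le\frac14$, it follows that

$$0\le\tfrac14\Pi(x)\le(\sigma-\tfrac12\theta)\Delta.$$

Hence $\theta\le2\sigma$. This gives $\lambda_j\le\sigma$, so $\rho=\sigma$ and $\Pi(x)\le16\Gamma\sigma^2$.

Now assume $E(x)=\sigma\ge2\theta$. For $i\in\mathcal N$ we have $x_i\le\Pi(x)<\sigma$. So $x_l=\sigma$ for some $l\in\mathcal T$, and $g_l\ge\sigma/2$. Pick any $i\in\mathcal N$. Define a feasible point $\bar x$ by lowering $x_l$ to zero and raising $x_i$ by $\sigma^2/(5(1+\phi_i))$. The inner product in (2) is at most $-\sigma^2/2+2\sigma^2/5<0$. Therefore $\sigma^2/(5(1+\phi_i))\le\Gamma p_i$, which proves the last claim. ∎

**Theorem 3.** *Consider (3) and a perturbation with $\|\lambda\|_\infty\le\kappa$. Suppose every point of the segment $[x',x'']$ is central for it, $E(x')>0$, and*

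$$E(x'')\le\frac{\min(E(x'),\kappa)}{400\Gamma^2}. \tag{6}$$

*Then the perturbation is separating.*

*Proof.* Suppose it is not. Let $R=400\Gamma^2$ and let $\sigma$ be the right-hand side of (6). Lemma 2 at $x''$ gives $\theta\le2\sigma$. By continuity, the segment contains a point $\tilde x$ with $E(\tilde x)=R\sigma\le\kappa$. Lemma 2 at $\tilde x$ gives $\Pi(\tilde x)\ge R^2\sigma^2/(5\Gamma)$.

Let $x=x''+(\tilde x-x'')/R$. Since $\Pi$ is affine and $\Pi(x'')\ge0$,

$$\Pi(x)\ge\Pi(\tilde x)/R\ge80\Gamma\sigma^2.$$

Since $E$ is convex, $E(x)\le2\sigma$. Lemma 2 at $x$ then gives $\Pi(x)\le64\Gamma\sigma^2$, a contradiction. ∎

**Remarks on Theorem 3.**

- If $\phi=\lambda$, then (4) implies that the $|\mathcal T|$ largest of $\lambda_1,\dots,\lambda_{n-1}$ are exactly those indexed by $\mathcal T$. The degenerate indices are thus at the top of the perturbation before the fast step is taken.
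- The perfect perturbation of [1, Theorem 1] for a barrier parameter $\hat\mu$ equals $\sqrt{\hat\mu}$ on $\mathcal T$ and is at most $\hat\mu$ on $\mathcal B\cup\mathcal N$. It satisfies (4) when $\hat\mu$ is small.
- The conflict between the scales $\mu$ and $\sqrt\mu$ is the mechanism behind [3]. The new ingredient is the pair of couplings with coefficient $2K$. They turn the perturbations on $\mathcal N$ and $\mathcal B$ into a force that pushes $x_{\mathcal T}$ away from zero.

### 3.2. The number of rankings needed

**Theorem 4.** *Let $n\ge4$, and let $\mathcal M$ be a menu with $|\mathcal M|\le(3/2)^{n-1}/n^2$. There is a partition $(\mathcal B,\mathcal N,\mathcal T)$ for which the following holds for all $\psi\in(0,1]$.*

*Consider a straight run on (3) with $E(x^0)>0$. Suppose each perturbation has $\|\lambda\|_\infty\le\kappa$ and follows some ranking in $\mathcal M$, possibly a different one at each step. Then*

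$$E(x^k)\ge\min(E(x^0),\kappa)\,(20\Gamma)^{-2k}\qquad\text{for all }k.$$

*In particular, $x^k$ predicts correctly only if*

$$k>\frac{\ln\big(\min(E(x^0),\kappa)/\psi\big)}{2\ln(20\Gamma)}.$$

*For runs with $\phi=\lambda$, the same holds whenever $|\mathcal M|<\binom{n-1}{\lfloor (n-1)/2\rfloor}$.*

*Proof.* By Theorem 3 and induction on $k$, it suffices to find a partition for which no permitted perturbation is separating. Restrict all orders to $\{1,\dots,n-1\}$.

Fix a ranking, and suppose that a perturbation following it is separating for $(\mathcal B,\mathcal N,\mathcal T)$. Let $\mathcal P$ be the set of indices that precede all of $\mathcal N$ in the primal order. Let $\mathcal D$ be the set of those that precede all of $\mathcal B$ in the dual order. By (4),

$$\mathcal P\cap\mathcal N=\emptyset,\qquad\mathcal D\cap\mathcal B=\emptyset,\qquad\mathcal T\subseteq\mathcal P\cup\mathcal D. \tag{7}$$

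Both sets are proper initial segments, so there are at most $(n-1)^2$ possible pairs $(\mathcal P,\mathcal D)$. For a given pair, (7) excludes at least one of the three classes for every index. The menu therefore accounts for at most

$$|\mathcal M|(n-1)^22^{n-1}\le(|\mathcal M|n^2-3)\,2^{n-1}\le3^{n-1}-3\cdot2^{n-1}$$

partitions. There are $3^{n-1}-3\cdot2^{n-1}+3$ partitions into three nonempty classes, so one is left over.

If $\phi=\lambda$, then (4) makes $\mathcal T$ an initial segment of the primal order. Each ranking has only one initial segment of size $\lfloor(n-1)/2\rfloor$. Take a set of this size that no ranking provides as $\mathcal T$, and split its complement into nonempty $\mathcal B$ and $\mathcal N$. ∎

On the unperturbed central path of (3), the objective is at most $n\mu$, so $\|x-x^*\|=O(\sqrt\mu)$. For fixed $n$ and $K$, an ordinary path-following method thus predicts correctly after $O(\ln(1/\psi))$ iterations as $\psi\to0$. The perturbations in Theorem 4 do not improve this order.

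### 3.3. A matching menu

We now show that (7) is also sufficient, and for general problems. We use the classical device of removing degeneracy by one-sided shifts. The steps are counted through near-monotonicity of the central path, in the spirit of [12].

**Theorem 5.** *There is a menu of at most $\lceil2n(3/2)^n\rceil$ rankings with the following property. Let (QP) have a strictly feasible primal-dual point, let $(x^*,y^*,s^*)$ be a solution, and let $\varepsilon>0$ and $\Gamma\ge2n$.*

*Then some perturbation $(\lambda,\phi)\in\{0,\varepsilon\}^{2n}$ follows a ranking in the menu and makes $(p^*,q^*)=(x^*+\lambda,s^*+\phi)$ strictly complementary. Write $h_i=p_i$ if $p_i^*>0$, and $h_i=q_i$ otherwise. From any point $(p^0,q^0)$ of the perturbed central path, a straight run with this fixed perturbation reaches $x^*$ in at most*

$$2+6\sum_{i=1}^n\ln(h_i^0/h_i^*) \tag{8}$$

*steps.*

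*Proof.* Put each index independently into $\mathcal P$, into $\mathcal D$ or into neither, with equal probabilities. A given tripartition satisfies (7) with probability $(2/3)^n$. After $\lceil2n(3/2)^n\rceil$ independent trials, the expected number of tripartitions that never satisfy (7) is at most $3^n\exp(-2n)<1$. Fix a list of pairs $(\mathcal P,\mathcal D)$ that serves all tripartitions. For each pair, take a ranking with $\mathcal P$ first in the primal order and $\mathcal D$ first in the dual order.

Given the solution, choose a pair satisfying (7). Let $\lambda=\varepsilon$ on $\mathcal P$ and $\phi=\varepsilon$ on $\mathcal D$, with zeros elsewhere. The supports of $p^*$ and $q^*$ are $\mathcal B\cup\mathcal P$ and $\mathcal N\cup\mathcal D$, which partition the indices. So $(p^*,q^*)$ is a strictly complementary solution of the perturbed problem. That problem is strictly feasible, so its central path exists [13].

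Let $(p,q)$ be the point of the path with parameter $\mu$. Let $(p',q')$ be either the point with parameter $\mu'\in(0,\mu)$, or a perturbed solution with $h'>0$, in which case we put $\mu'=0$. Write $\rho_i=h_i'/h_i$. Since $(p-p')^T(q-q')=(x-x')^TH(x-x')\ge0$,

$$\sum_i(\mu\rho_i+\mu'/\rho_i)\le n(\mu+\mu').$$

Also, $\mu\rho_i+\mu'/\rho_i\ge(\mu-\mu')\rho_i+2\mu'$ for each $i$. Together these give $\sum_i\rho_i\le n$.

At the point $(1-\beta)(p,q)+\beta(p',q')$, the $i$th complementarity product is

$$(1-\beta)^2\mu+\beta^2\mu'+\beta(1-\beta)(\mu\rho_i+\mu'/\rho_i).$$

The average of these products is at most $(1-\beta)\mu+\beta\mu'$. If $\min_i\rho_i\ge\frac12$, each product is at least half of this number. In that case the whole segment is $2n$-central, by Proposition 1.

From the current $\mu$, step to the largest $\mu'\in(0,\mu)$ with $\min_i\rho_i=\frac12$, as long as one exists. Each such step changes $\sum_i\ln(h_i/h_i^*)$ by

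$$\sum_i\ln\rho_i\le\sum_i(\ln\rho_i-\rho_i+1)\le\tfrac12-\ln2<-\tfrac16.$$

The sum $\sum_i\ln(h_i/h_i^*)$ stays nonnegative, because $\sum_ih_i^*/h_i\le n$. So there are at most $6\sum_i\ln(h_i^0/h_i^*)$ such steps.

After the last one, $\frac12<\rho_i\le n$ for all $i$ and all $\mu'\in(0,\mu)$. A limit point as $\mu'\to0$ is a perturbed solution with $\min_i\rho_i\ge\frac12$, and one step reaches it. A final step, inside the solution set of (1), reaches $x^*$. ∎

**Remarks on Theorems 4 and 5.**

- On (3), $h_n$ is constant and the other variables do not involve $\psi$. For a fixed initial barrier parameter, both $E(x^0)>0$ and the bound (8) are therefore independent of $\psi$.
- Hence $n\log_2(3/2)+O(\log n)$ bits about the ordering, given once, permit finite termination. With $n\log_2(3/2)-O(\log n)$ bits, even given afresh at every iteration, progress can be forced to be linear.
- Like the theorem on perfect perturbations, Theorem 5 is an existence result. It does not say how to select the ranking.

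## 4. An exponential lower bound for curved runs

The proof of Theorem 3 needs straight steps with a fixed perturbation. In this section we drop both restrictions.

Let $I$ and $J$ be disjoint nonempty index sets. A perturbation is *dominated by $(I,J)$* if

$$\lambda_i\le K\ell\quad\text{and}\quad\phi_i\le Kf\qquad\text{for all }i\notin I\cup J, \tag{9}$$

where $\ell=\sum_{i\in I}\lambda_i$ and $f=\sum_{j\in J}\phi_j$. Let $\delta\in(0,1]$, and set

$$r=\Big\lfloor\frac{n-|I|-|J|-5}{2}\Big\rfloor,\qquad t_1=\frac1{12K\Gamma},\qquad\epsilon=\frac{t_1}n,\qquad Q=\max(2^{r+2},7\Gamma).$$

Assume $r\ge1$. Choose $Z\ge Q^4$ with $Q/Z\le\min(t_1,\delta/3)$, and put $t_0=Z^{-2^r}$.

### 4.1. The construction

We start from a variant of the system in [6]. Like the example in [7], it uses two inequalities per doubling. The unknowns are $v_0,\dots,v_r$ and $t$. Put $m_j=2^{r-j}$, $u_0=1$ and $u_j=Z^{-m_j}u_{j-1}+Z^{m_j-1}v_{j-1}$. The system is

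$$v_j\le Z^{m_j}v_{j-1},\quad v_j\le Z^{1-m_j}u_{j-1}\quad(1\le j\le r),\qquad t\le v_r,\quad t\le u_r. \tag{10}$$

Let $\xi\in\mathbb R^{2r+2}$ be its vector of slacks. The largest feasible $t$ follows the staircase function

$$S(v)=\max_{0\le k<2^r}\min\big(Z^{-k},\,Z^k\max(v,0)\big).$$

Note that $S$ is nondecreasing, $S\le1=S(1)$, and $S(v/2)\ge S(v)/2$.

**Lemma 6.** *There is a constant $D=D(r,Z)\ge1$ such that the following hold.*

1. *If $0\le v_0\le1$ and $0\le t\le S(v_0)$, then some $v_1,\dots,v_r$ give $\xi\ge0$.*
2. *If $\xi\ge-\eta e$ and $t\ge-\eta$ for some $\eta\ge0$, then $v_0\ge-D\eta$ and $t\le2^rS(v_0)+D\eta$. If also $\eta\le1$ and $v_0\le1$, then $\|\xi\|_1\le D$.*

The proof is given in Appendix A. Now define

$$\sigma=\frac{t_0}D,\qquad\eta=\frac{t_0}{nD},\qquad G=\frac K{\sigma\eta},\qquad M=\Big(2+\frac D\sigma\Big)\frac G{t_0}.$$

Among the coordinates of $x$ outside $I\cup J$, we name two $t$ and $z$, and a further $2r+2$ form the vector $w$. At least one coordinate remains, and all remaining ones are fixed at $t_0$ by equality constraints. With $\alpha=\sum_{i\in I}x_i$, the problem is

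$$\begin{aligned}\min\quad&v_0+M\alpha\\ \text{s.t.}\quad&w=\sigma\xi,\qquad z=t+G\alpha,\qquad x_j=1-3Kt\ \ (j\in J),\qquad x\ge0.\end{aligned} \tag{11}$$

Each $v_j$ is a nonnegative linear combination of $t$ and the slacks of the inequalities $t\le v_r$ and $v_l\le Z^{m_l}v_{l-1}$. Eliminating the $v_j$ puts (11) in the form (QP) with $H=0$. Its unique solution has $x_I=0$ and $t=z=v_0=\dots=v_r=0$, and $\|x^*\|_\infty=1$.

The couplings again make the dominant perturbations work against the method. Relaxing the bounds in $I$ raises $t$ through the bound on $z$, and perturbing the costs in $J$ rewards large $t$.

**Lemma 7.** *Let $x$ be central in (11) for a perturbation that satisfies (9) and $\|\lambda\|_\infty\le\epsilon$. If $t\le t_1$, then:*

1. *$G(\alpha+\ell)<t_0$ and $\ell\le1/G$;*
2. *$E(x)\le\max(t,0)+t_0$;*
3. *if $t\ge t_0$, then $t/Q<S(v_0)<Qt$.*

*Proof.* We first describe the test points for (2). Take $\bar v_0\in[0,1]$ and $\bar t$ with

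$$\max(t,0)\le\bar t\le\min\big(S(\bar v_0),1/(3K)\big),$$

and put $\Delta=\bar t-t$. Lemma 6 supplies $\bar w\ge0$ with $e^T\bar w\le t_0$. Choose $\bar x_I$ with $-\lambda_I\le\bar x_I\le x_I$ and $G(\alpha-\bar\alpha)\le\Delta$. Then $0\le\bar z-z\le\Delta$ and $\bar x_J\ge0$, so $\bar x$ is feasible for (1).

Let $\lambda_{\max}=\max_{i\notin I\cup J}\lambda_i$. By (9), the contributions to $\phi^T(\bar x-x)$ are at most $2Kf\Delta$ from $t$ and $z$, and at most $Kf(t_0+n\lambda_{\max})$ from $w$. The contribution from $J$ is $-3Kf\Delta$, and that from $I$ is nonpositive. Hence

$$\phi^T(\bar x-x)\le0\qquad\text{whenever}\quad\Delta\ge t_0+n\lambda_{\max}. \tag{12}$$

Suppose $G(\alpha+\ell)\ge t_0$. Take $\bar v_0=1$, $\bar t=1/(3K)=4\Gamma t_1$ and $\bar\alpha=\alpha-t_0/G$. Then $\Delta\ge3t_1\ge t_0+n\epsilon$. Lemma 6 gives $v_0\ge-D/\sigma$, so by (12),

$$(c+\phi)^T(\bar x-x)\le1+D/\sigma-Mt_0/G<0.$$

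Now (2) gives $4\Gamma t_1\le\Gamma(t+\epsilon)\le2\Gamma t_1$, which is false. Thus $G(\alpha+\ell)<t_0$. Since $z\ge-\epsilon$,

$$G\ell=t+G(\alpha+\ell)-z\le t_1+t_0+\epsilon\le1.$$

This proves the first claim. By (9) it also gives $\lambda_{\max}\le\sigma\eta\le t_0/n$, so $\xi\ge-\eta e$ and $t\ge-\eta$.

Next let $t'=\max(t,t_0)$, and suppose $S(v_0)>6\Gamma t'$. Then $v_0>0$. Take $\bar v_0=\min(v_0/2,1)$, $\bar t=3\Gamma t'$ and $\bar x_I=x_I$. Here $\Delta\ge2t_0$, so (12) gives $(c+\phi)^T(\bar x-x)\le\bar v_0-v_0<0$. Now (2) gives $3\Gamma t'\le\Gamma(t+\lambda_{\max})\le2\Gamma t'$, which is again false. Therefore

$$S(v_0)\le6\Gamma t'<1. \tag{13}$$

It follows that $v_0<1$, and so $\|w\|_1\le t_0$ by Lemma 6. We also have $x_i\le\alpha+\ell<t_0$ on $I$, and $z\le t+t_0$. This proves the second claim.

Finally, let $t\ge t_0$. Lemma 6 gives $t\le2^rS(v_0)+t_0/n$, so $S(v_0)\ge2^{-r-1}t$. With (13) and the definition of $Q$, this proves the third claim. ∎

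### 4.2. The number of arcs needed

**Theorem 8.** *Let $r\ge1$, and consider a curved run of degree $d$ on (11). Suppose all its perturbations are dominated by $(I,J)$ and satisfy $\|\lambda\|_\infty\le1/(12K\Gamma n)$. If the run starts with $E(x^0)\ge\delta$ and ends at a point that predicts correctly, then it has at least*

$$\frac{2^{r+1}-2}{2d+1}$$

*arcs.*

*Proof.* By Lemma 7, at the start either $t>t_1$ or $t\ge\delta-t_0$. In both cases $t\ge Q/Z$. At the end $t<C\le t_0$, because $t$ is active at the solution and the fixed coordinates are not. By continuity, $t$ takes in order the values

$$QZ^{-1}>Z^{-1}/Q>QZ^{-2}>Z^{-2}/Q>\dots>Z^{1-2^r}/Q.$$

These $2^{r+1}-2$ values lie in $[t_0,t_1]$, so Lemma 7 applies at each of them.

When $t=QZ^{-k}$, we have $S(v_0)>Z^{-k}$. Only a term of $S$ with index below $k$ can be this large. Hence $v_0>Z^{1-2k}\ge Q^2t^2$.

When $t=Z^{-k}/Q$, we have $S(v_0)<Z^{-k}$. The term with index $k$ then gives $v_0<Z^{-2k}=Q^2t^2$.

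So $v_0-Q^2t^2$ alternates strictly in sign at these points. On each arc it is a polynomial of degree at most $2d$, so an arc contains at most $2d+1$ of them. ∎

**Remarks on Theorem 8.**

- With $|I|=|J|=1$, the theorem gives $\Omega(2^{n/2}/d)$ arcs. This covers all schedules of small uniform perturbations, and also perturbations whose entries are steered individually within a factor $K$ of each other. By Proposition 1, steps for different barriers may be mixed with moves along exact solutions of the perturbed problems.
- Suppose $\lambda$ and $\phi$ range over subspaces fixed in advance, of dimensions $k_1,k_2\ge1$. Let $I$ index a largest $k_1\times k_1$ minor, in absolute value, of a basis matrix of the first. Choose $J$ likewise for the projection of the second onto the coordinates outside $I$, padding it to size $k_2$. Cramer's rule gives (9) with $K=1$. The bound becomes $\Omega(2^{(n-k_1-k_2)/2}/d)$.
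- Some restriction on $\|\lambda\|_\infty$ is necessary. Take $\lambda=e$ and $\phi=\|s^*\|_\infty e$. Every feasible $x\le e$, paired with $s^*$, is then $4n$-central by Proposition 1, and one segment reaches $x^*$.
- The dependence on $n$ cannot be more than singly exponential for LP, since $2^n\,\mathrm{poly}(n)$ unperturbed iterations suffice [10]. As in [6, 7], the data of (11) have exponential bit length, so polynomial bounds in the input size are not contradicted.

The theorem also extends to large menus, provided the ranking does not change during the run.

**Corollary 9.** *Let $\mathcal M$ be a menu, let $g=\lfloor16\ln|\mathcal M|\rfloor+1$, and assume $n\ge20g$. For every $\delta>0$, there is an LP problem with a unique solution, of maximum norm $1$, for which the following holds.*

*Suppose a curved run of degree $d$ follows one ranking from $\mathcal M$ throughout and keeps $\|\lambda\|_\infty\le1/(12K\Gamma n)$. If it starts with $x^0+\lambda^0\ge\delta e$ and ends with a correct prediction, then it has at least $2^{n/(4g)-4}/(2d+1)$ arcs.*

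*Proof.* We may assume $\delta\le t_1$. Form $g$ disjoint blocks of $n'=\lfloor n/g\rfloor$ indices, and fix any remaining variables at $1$. In each block, choose disjoint sets $I$ and $J$ of size $\lceil n'/4\rceil$, uniformly and independently of the other blocks. Place a copy of (11) on each block. Each copy has $r\ge n/(4g)-4\ge1$.

Fix a ranking and a block. With probability at least $1/16$, the block's first index in the primal order lies in $I$, and its first index outside $I$ in the dual order lies in $J$. Every perturbation following the ranking then satisfies (9) on that block. Since $|\mathcal M|(15/16)^g<1$, the sets can be chosen so that every ranking has such a block.

Centrality and correct prediction both pass to a block. On the block belonging to the ranking in use, $\alpha+\ell\ge\delta>t_0$ at the start. The first claim of Lemma 7 then forces $t>t_1\ge\delta$ there, and Theorem 8 applies. ∎

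## 5. Conclusions

We have shown that, in the worst case, small controlled perturbations give fast cut-off prediction by path-following only if they carry much information about the solution. For straight runs, the required information about the ordering of the entries is $n\log_2(3/2)$ bits, up to $O(\log n)$. When the primal and dual perturbations are equal, a fast step on our example needs the degenerate indices to be ranked ahead of $\mathcal B$ and $\mathcal N$.

For curved runs of bounded degree, perturbations dominated by a few prescribed entries need exponentially many arcs. By Corollary 9, polynomially many arcs with a fixed ranking require $\Omega(n/\log n)$ bits. We do not know whether this can be raised to $\Omega(n)$, or whether it holds when the ranking changes during the run.

## Appendix A. Proof of Lemma 6

As in [6] and the direct analysis in [9], we make each variable as large as possible and compare sums with maxima. For $u,v\ge0$, let

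$$S_m(u,v)=\max_{0\le k<m}\min(Z^{-k}u,Z^kv).$$

We claim that $S_{2m}(u,v)=S_m(u',v')$, where

$$u'=\max(Z^{-m}u,Z^{m-1}v),\qquad v'=\min(Z^mv,Z^{1-m}u). \tag{A.1}$$

If $Z^{2m-1}v\le u$, then $(u',v')=(Z^{-m}u,Z^mv)$. So $S_m(u',v')$ is the maximum of the terms of $S_{2m}(u,v)$ with $k\ge m$. The other terms are at most $Z^{m-1}v$, which is at most the term with $k=m$.

Otherwise $(u',v')=(Z^{m-1}v,Z^{1-m}u)$. So $S_m(u',v')$ is the maximum of the terms with $k<m$, taken in reverse order. The other terms are at most $Z^{-m}u$, which is at most the term with $k=m-1$. This proves the claim.

Start from $(1,\max(v_0,0))$ and apply (A.1) with $m=m_1,\dots,m_r$. By the claim, the smaller entry of the final pair is $S(v_0)$. Let $(\hat u_j,\hat v_j)$ be obtained in the same way, with the maximum in (A.1) replaced by a sum. Both recursions are monotone and positively homogeneous, and a sum of two nonnegative numbers lies between their maximum and twice their maximum. Hence

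$$S(v_0)\le\min(\hat u_r,\hat v_r)\le2^rS(v_0).$$

Taking $v_j=\hat v_j$ proves the first part.

For the second part, suppose that $u_{j-1}\le\hat u_{j-1}+\beta$ and $v_{j-1}\le\hat v_{j-1}+\beta$ with $\beta\ge0$. Since $\xi\ge-\eta e$, the same inequalities hold at level $j$ with $2Z^{m_j}\beta+\eta$ in place of $\beta$. They hold at level $0$ with $\beta=0$. So $t\le2^rS(v_0)+D\eta$ for a suitable $D$.

Finally,

$$-\eta\le t\le v_r+\eta\qquad\text{and}\qquad v_j\le Z^{m_j}v_{j-1}+\eta\quad(1\le j\le r).$$

Read backwards, these inequalities bound every $v_j$ from below by a fixed multiple of $-\eta$. Read forwards, they bound every $v_j$ and $t$ from above when $v_0\le1$ and $\eta\le1$. The slacks are affine functions of these variables, so enlarging $D$ completes the proof. ∎
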